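# Sharp parameter sensitivity of balanced model order reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the balanced truncation of a stable continuous-time linear system can vary with a parameter, assuming a gap between the retained and the discarded Hankel singular values. The full model is measured in the Hankel nuclear norm and the reduced one in $\mathcal H_\infty$. Over systems with complex coefficients and prescribed distinct singular values, the largest amplification equals, within an absolute factor, a contour integral of the squared Blaschke product of those values. Even for real scalar systems, the amplification can be cubic in the inverse gap, or exponential in the number of states at a fixed gap. We also bound the radius of convergence and the remainder of the Taylor series of the reduced transfer function, using input-output data only.

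## I. INTRODUCTION

The accuracy of balanced truncation [1] can be read from the Hankel singular values $\sigma_1\ge\dots\ge\sigma_n$, whatever the coordinates or the time scales of the model [2], [3]. When the transfer function $G(m)$ depends on a parameter, one also needs to know how fast its truncation $G_r(m)$ of order $r$ moves with $m$.

Batlle and Roqueiro [4] expand in powers of $m$ the Gramians, their factors and the subsequent singular value decomposition (SVD), and leave open the estimation of the resulting error. Estimating their steps one at a time would bring in the conditioning of the Lyapunov equations and of the Gramians. However, the procedure starts and ends with a transfer function. Can its Taylor coefficients be bounded from the $\sigma_j$ and the size of $G(m)-G(0)$ alone, and if so, what is the best bound? The SVD step suggests an amplification of order $\sigma_r/(\sigma_r-\sigma_{r+1})$.

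Here we show that such bounds exist, but that they are governed by a different quantity. For $\sigma_{r+1}<\rho<\sigma_r$, put

$$
b(\lambda)=\prod_{j=1}^n\frac{\lambda+\sigma_j}{\lambda-\sigma_j},\qquad
K=\frac1{2\pi i}\oint_{|\lambda|=\rho}b(\lambda)^2\,\frac{d\lambda}{\lambda}.\tag{1}
$$

We prove that every stable analytic family satisfies $\|\dot G_r\|_\infty\le600K\|\dot G\|_N$, where the dot is $d/dm$ at $m=0$ and $\|\cdot\|_N$ is the Hankel nuclear norm. For every list of distinct singular values, complex scalar examples show that $600K$ cannot be replaced by any number below $K$. Real scalar examples give $K-1$ when each retained value is replaced by a nearly equal pair. The same method bounds the Taylor coefficients of all orders.

The closest results known to us are the following. Zhang and Li [5] give upper bounds for the change in the reduced model when the Gramians of a fixed system are approximated. Sarkar, Rakhlin and Dahleh [6] use SVD perturbation theory to bound the matrices of discrete-time balanced truncations. Guiver and Opmeer [7] prove convergence of Schmidt pairs for nuclear Hankel operators and deduce the classical error bound for them. Pélissier [8] shows that the error in the parameter derivative need not vanish with the truncation error. For the continuity of Hankel-norm approximation, see [9]. We know of no earlier $\mathcal H_\infty$ sensitivity bound under perturbations of $G$ that depends only on the $\sigma_j$, nor of a matching lower bound.

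Section II recalls the facts that we use. Section III turns balanced truncation into a factorization problem and derives the upper bounds. Section IV constructs the extremal systems and evaluates $K$ in several cases, and Section V discusses the scope of the results.

## II. REVIEW OF BALANCED TRUNCATION AND HANKEL OPERATORS

Let $G(s)=C(sI-A)^{-1}B$, with real or complex matrices, $A$ Hurwitz, and any number of inputs and outputs. The impulse response is $h(t)=Ce^{At}B$, and the Gramians solve

$$
AP+PA^*+BB^*=0,\qquad A^*Q+QA+C^*C=0.\tag{2}
$$

The $\sigma_j$ are the singular values of the Hankel operator $(\Gamma_hv)(t)=\int_0^\infty h(t+t')v(t')\,dt'$ on $L^2$. We write $\|G\|_N=\|h\|_N=\sum_j\sigma_j$. Nonminimal realizations are allowed, since zero singular values do not affect (1).

Every $G$ has a minimal realization with $P=Q=\operatorname{diag}(\sigma_j)$. If $\sigma_r>\sigma_{r+1}$, its first $r$ states form a stable balanced system with singular values $\sigma_1,\dots,\sigma_r$ [10], whose transfer function is $G_r$. One has [2], [3]

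$$
\|G-G_r\|_\infty\le2\sum_{j>r}\sigma_j,\qquad \|G\|_\infty\le2\|G\|_N.\tag{3}
$$

For two systems, Mirsky's inequality [11] gives

$$
\sum_j|\sigma_j(G')-\sigma_j(G)|\le\|G'-G\|_N.\tag{4}
$$

An *atom* is an impulse response $2(\operatorname{Re}p)\,e^{-\bar pt}uv^*$, with $\operatorname{Re}p>0$ and unit vectors $u,v$. It has nuclear norm $1$ and $L^1$ norm $2$. Nuclear Hankel operators decompose into atoms [12]. We need the matrix version with the constant $8/\pi$ of Bonsall and Walsh [13], and include the short argument.

For $p=x+iy$, Fourier inversion gives $\int G''(p)e^{iyt}dy=2\pi t^2e^{-xt}h(t)$, where the primes are derivatives in $s$. Hence

$$
h(t)=\frac1\pi\iint_{x>0}G''(p)\,2x\,e^{-\bar pt}\,dx\,dy.\tag{5}
$$

Write the Schmidt expansion as $h(t+t')=\sum_j\sigma_ju_j(t)v_j(t')^*$. Since $\int_0^T\sqrt{t(T-t)}\,dt=\pi T^2/8$,

$$
G''(p)=\frac8\pi\sum_j\sigma_j\Big(\int_0^\infty\!\sqrt t\,u_j(t)e^{-pt}dt\Big)\Big(\int_0^\infty\!\sqrt t\,v_j(t)^*e^{-pt}dt\Big).
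$$

By Plancherel's theorem, each bracket has squared $L^2$ norm $\pi$ on the half-plane. The integral of the trace norm of $G''$ is therefore at most $8\|G\|_N$. Taking Riemann sums in (5), and the SVD of each matrix $G''(p)$, we conclude that $h$ is a limit, both in $L^1$ and in nuclear norm, of finite combinations of atoms

$$
\sum_l\gamma_la_l,\qquad \gamma_l\ge0,\qquad \limsup\sum_l\gamma_l\le\frac8\pi\|h\|_N.\tag{6}
$$

From now on $A(m),B(m),C(m)$ are analytic in a complex disc $|m|<R_1$, on which $A(m)$ is Hurwitz and, for some $\mu>0$,

$$
\|G(m)-G(0)\|_N\le\mu|m|.\tag{7}
$$

The Hankel operator is analytic in trace norm, so any $\mu>\|\dot G\|_N$ is admissible on a small enough disc. The $\sigma_j$ refer to $m=0$ unless an argument is shown. We assume $\sigma_{r+1}<\rho<\sigma_r$ and set $\beta=\beta(\rho)=|b(\rho)|$.

## III. BOUNDS FOR THE POWER SERIES OF THE REDUCED MODEL

*An auxiliary all-pass function.* Fix a real frequency $\omega$. None of our bounds will depend on it. Let $h$ and $\tilde h$ be impulse responses of stable systems, with $\tilde h$ of the size of $h^*$. On bounded continuous functions on $[0,\infty)$, consider

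$$
H=\begin{pmatrix}0&\Gamma_h\\ \Gamma_{\tilde h}&0\end{pmatrix},\qquad
e_\omega(t)=\begin{pmatrix}e^{i\omega t}I&0\\0&e^{-i\omega t}I\end{pmatrix},
$$

and define

$$
\Theta(\lambda)=\big[(I-H/\lambda)^{-1}e_\omega\big](0),\qquad \Delta(\lambda)=\det(I-H/\lambda).
$$

Matrices of this kind are familiar from the Nehari problem [9] and from inverse scattering, usually as functions of the frequency. We use $\Theta$ as a function of $\lambda$. The determinant is continuous in $(h,\tilde h)$ for the nuclear norm. Wherever $\Delta\ne0$, the matrix $\Theta$ is continuous for the $L^1$ norm.

If $\tilde h=\tilde Ce^{\tilde At}\tilde B$, factoring $H$ through the state space gives

$$
\Theta=I+\mathbf C(\lambda-\mathbf W)^{-1}\mathbf B,\qquad\Delta=\det(I-\mathbf W/\lambda),\tag{8}
$$

where

$$
\mathbf C=\begin{pmatrix}C&0\\0&\tilde C\end{pmatrix},\quad
\mathbf W=\begin{pmatrix}0&P\\Q&0\end{pmatrix},\quad
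\mathbf B=\begin{pmatrix}0&(i\omega-A)^{-1}B\\(-i\omega-\tilde A)^{-1}\tilde B&0\end{pmatrix},
$$

$$
P=\int_0^\infty e^{At}B\tilde Ce^{\tilde At}dt,\qquad Q=\int_0^\infty e^{\tilde At}\tilde BCe^{At}dt.
$$

Consider first $\tilde h=h^*$. Then $P$ and $Q$ are the Gramians, $\Delta=\prod_j(1-\sigma_j^2/\lambda^2)$, and

$$
\Theta(\lambda)=I+\frac1\lambda\begin{pmatrix}0&G(i\omega)\\G(i\omega)^*&0\end{pmatrix}+O(\lambda^{-2}).\tag{9}
$$

In a minimal balanced realization $\mathbf W$ is Hermitian, so the poles of $\Theta$ are simple and lie among the $\pm\sigma_j$. Put

$$
\mathbf M=\begin{pmatrix}0&(i\omega-A)^*\\ i\omega-A&0\end{pmatrix},\qquad Z=\mathbf M(\mathbf W-\lambda).
$$

Since $\mathbf M\mathbf B=\mathbf C^*$, we have $\Theta=I-\mathbf CZ^{-1}\mathbf C^*$. For imaginary $\lambda$, equations (2) read

$$
Z+Z^*=\mathbf C^*\mathbf C,\tag{10}
$$

and therefore $\Theta^*\Theta=I$ on the imaginary axis.

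*Truncation as a factorization.* Group together the two copies of the retained states (index 1), and likewise those of the discarded states (index 2). Then $\mathbf W=\operatorname{diag}(\mathbf W_1,\mathbf W_2)$, and

$$
\Theta_+=I-\mathbf C_1Z_{11}^{-1}\mathbf C_1^*
$$

is the function $\Theta$ of the reduced system $G_r$. The block $\mathbf M_{11}$ is invertible because that system is stable. The matrices

$$
L=Z_{21}Z_{11}^{-1}=\mathbf M_{21}\mathbf M_{11}^{-1},\qquad D=\mathbf C_2-\mathbf C_1L^*
$$

do not depend on $\lambda$. With the Schur complement $S=(\mathbf M_{22}-L\mathbf M_{12})(\mathbf W_2-\lambda)$, block inversion yields

$$
\Theta=\Theta_+-(\mathbf C_2-\mathbf C_1Z_{11}^{-1}Z_{12})S^{-1}D^*.
$$

For imaginary $\lambda$, (10) gives $Z_{12}=\mathbf C_1^*\mathbf C_2-Z_{11}^*L^*=\mathbf C_1^*D+Z_{11}L^*$. The bracket above is thus $\Theta_+D$, and we obtain the identity of rational functions

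$$
\Theta=\Theta_+\Theta_-,\qquad\Theta_-=I-DS^{-1}D^*.\tag{11}
$$

The poles of $\Theta_-$ are simple and lie among the $\pm\sigma_j$ with $j>r$. Both factors are unitary on the imaginary axis, so $\Theta_\pm(\lambda)^{-1}=\Theta_\pm(-\bar\lambda)^*$. Hence $\Theta_+^{\pm1}$ are analytic for $|\lambda|\le\rho$, and $\Theta_-^{\pm1}$ are analytic for $|\lambda|\ge\rho$. In other words, *balanced truncation is the Wiener–Hopf factorization of $\Theta$ on the circle $|\lambda|=\rho$* (see [14] for such factorizations in general). By (9), the upper right block of the coefficient of $\lambda^{-1}$ in $\Theta_-$ is $(G-G_r)(i\omega)$.

Write $b=b_+b_-$, where $b_+$ contains the factors with $j\le r$. Let $w(\lambda)=\max\{|b(\lambda)|,|b(-\lambda)|\}$, and define $w_\pm$ in the same way. Then $w=w_+w_-$, and $w\le\beta$ on the circle. The function $\Theta/b$ is analytic in the closed right half-plane, including infinity, and unitary on its boundary. We apply the maximum principle to it, and argue likewise in the left half-plane and for each factor. This gives

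$$
\|\Theta\|\le w,\qquad\|\Theta_+^{\pm1}\|\le w_+,\qquad\|\Theta_-^{\pm1}\|\le w_-.\tag{12}
$$

*Perturbation of $\Theta$.* Inequality (12) holds for systems of every order, and this alone controls its perturbations. Let $\Theta,\Delta$ belong to $(h,h^*)$, let $\Theta',\Delta'$ belong to $(h+f,\,h^*+g^*)$, and put $\Psi=\Delta'\Theta'/\Delta$. We work on $|\lambda|=\rho$.

Suppose first that $f=g$, and let $\sigma_j'$ be the singular values for $h+f$. For $\operatorname{Re}\lambda\ge0$ we have $|\lambda+\sigma_j|\ge\rho$. Thus (12), applied to the perturbed system, and (4) give

$$
\|\Psi\|\le\prod_j\frac{|\lambda+\sigma_j'|^2}{|\lambda^2-\sigma_j^2|}
=|b|\prod_j\left|\frac{\lambda+\sigma_j'}{\lambda+\sigma_j}\right|^2\le w\,e^{2\|f\|_N/\rho}.\tag{13}
$$

The final bound holds for $\operatorname{Re}\lambda\le0$ by the symmetric argument.

Next let $f=\sum_l\xi_la_l$ and $g^*=\sum_l\zeta_la_l^*$, with finitely many atoms $a_l$ and independent complex variables $\xi_l,\zeta_l$. Realize each term by one additional decoupled state, placing its variable in $B$ or $\tilde B$. By (8), the $(j,k)$ entry of $\Delta'\Theta'$ is

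$$
\det\begin{pmatrix}I-\mathbf W/\lambda&\mathbf Be_k/\lambda\\-e_j^T\mathbf C&\delta_{jk}\end{pmatrix}.
$$

Each variable occurs in only one row, and does so affinely. Hence $\Psi$ is a polynomial of degree at most one in each variable.

Consider a monomial $\prod_{l\in\mathcal I}\xi_l\prod_{l\in\mathcal J}\zeta_l$ of degree $\nu$, with $\mathcal I\cap\mathcal J=\emptyset$. Restrict $\Psi$ to the torus where $\zeta_l=\bar\xi_l$ and $|\xi_l|=\rho/2$ for $l\in\mathcal I\cup\mathcal J$, the other variables being zero. Among $1,\xi_l,\bar\xi_l,|\xi_l|^2$, only $\xi_l$ has frequency $1$ and only $\bar\xi_l$ has frequency $-1$. The monomial is therefore isolated by a single Fourier coefficient. On the torus, (13) gives $\|\Psi\|\le we^\nu$. The coefficient of the monomial thus has norm at most $w(2e/\rho)^\nu$.

Now let $f$ and $g$ be sums as in (6), with separate indices for the atoms of each. Only monomials of the above type contribute, and summing them gives

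$$
\|\Psi-\Theta\|\le w\Big(\prod_l(1+2e\gamma_l/\rho)-1\Big).
$$

We pass to the limit using (6) and $16e/\pi<14$. For all impulse responses $f,g$ of stable systems,

$$
\|\Psi-\Theta\|\le w\left(e^{14(\|f\|_N+\|g\|_N)/\rho}-1\right).\tag{14}
$$

The limit is taken first where $\Delta'\ne0$, and the remaining finitely many points follow by continuity in $\lambda$.

*The Taylor series.* Let $\Psi_m$ correspond to $f=h(m)-h(0)$ and $g=h(\bar m)-h(0)$. It is analytic in $m$. By (7), (12) and (14), the matrix $V_m=\Theta_+^{-1}\Psi_m\Theta_-^{-1}-I$ satisfies

$$
\|V_m(\lambda)\|\le w(\lambda)^2\left(e^{28\mu|m|/\rho}-1\right).\tag{15}
$$

Set

$$
R=\min\Big\{R_1,\ \frac{\rho}{70\,\mu\,\beta^2}\Big\}.\tag{16}
$$

For $|m|<R$ we get $\|V_m\|\le\beta^2(e^{0.4/\beta^2}-1)\le e^{0.4}-1<\frac12$.

Let $\Pi$ be the orthogonal projection onto the negative powers of $\lambda$ in $L^2$ of the circle, with normalized measure. The standard equation

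$$
U_m+\Pi(V_mU_m)=-\Pi V_m\tag{17}
$$

says that $U_m$ has only negative powers and that $(I+V_m)(I+U_m)$ has none. By the Neumann series it has a unique solution. This solution is analytic in $m$, and $\|U_mx\|_{L^2}\le\|x\|$ for every constant vector $x$. Its coefficient of $\lambda^{-1}$ therefore has norm at most $\rho$.

For real $m$ we can identify $U_m$. Since $|\sigma_j(m)-\sigma_j|\le\mu|m|<\rho/\beta\le|\rho-\sigma_j|$, the circle still separates the retained values from the discarded ones. Let $\Theta_\pm^m$ be the factors (11) for $G(m)$. Let $\delta_+$ and $\delta_-$ be the products of $(\lambda^2-\sigma_j(m)^2)/(\lambda^2-\sigma_j^2)$ over $j\le r$ and $j>r$, respectively. Then

$$
(I+V_m)\,\delta_-^{-1}\Theta_-(\Theta_-^m)^{-1}=\delta_+\Theta_+^{-1}\Theta_+^m
$$

is analytic in the disc. By uniqueness, $I+U_m=\delta_-^{-1}\Theta_-(\Theta_-^m)^{-1}$. Since $\delta_-=1+O(\lambda^{-2})$, comparing coefficients of $\lambda^{-1}$ gives, at $s=i\omega$,

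$$
G_r(m)-G_r(0)=G(m)-G(0)+\frac1{2\pi i}\oint[U_m]_{12}\,d\lambda,\tag{18}
$$

where $[\,\cdot\,]_{12}$ is the upper right block, as in (9). The right-hand side is analytic for $|m|<R$. Its norm is at most $2\mu R+\rho\le2\rho$, uniformly in $\omega$. Cauchy's estimates and (3) now prove our first result.

**Theorem 1.** *Under the assumptions of Section II, with $R$ given by (16), the balanced truncation extends to an $\mathcal H_\infty$-valued analytic function $G_r(m)=\sum_kG_r^{(k)}m^k$ on $|m|<R$, with*

$$
\|G_r(m)-G_r(0)\|_\infty\le2\rho,\qquad\|G_r^{(k)}\|_\infty\le2\rho R^{-k}\quad(k\ge1).\tag{19}
$$

*For real $|m|<R$ and every degree $d$,*

$$
\Big\|G(m)-\sum_{k=0}^dG_r^{(k)}m^k\Big\|_\infty\le2\sum_{j>r}\sigma_j(m)+2\rho\,\frac{(|m|/R)^{d+1}}{1-|m|/R}.\tag{20}
$$

*The first order correction.* Here the estimate can be sharpened. From (17), $\dot U=-\Pi\dot V$, where $\dot V=\Theta_+^{-1}\dot\Theta\Theta_-^{-1}+(\dot\Delta/\Delta)I$. The last term has no off-diagonal block, so (18) gives

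$$
\dot G_r(i\omega)=\dot G(i\omega)-\frac1{2\pi i}\oint\big[\Theta_+^{-1}\dot\Theta\,\Theta_-^{-1}\big]_{12}\,d\lambda.\tag{21}
$$

By (15), the integrand has norm at most $28w^2\|\dot G\|_N/\rho$. Let $J(\rho)$ be the mean of $|b|^2$ on the circle. Since $w^2\le|b(\lambda)|^2+|b(-\lambda)|^2$,

$$
\|\dot G_r\|_\infty\le\big(2+56J(\rho)\big)\|\dot G\|_N.\tag{22}
$$

It remains to choose $\rho$ so that $J$ is comparable to $K$. In the annulus $\sigma_{r+1}<|\lambda|<\sigma_r$,

$$
(-1)^rb(\lambda)=\prod_{j\le r}\frac{1+\lambda/\sigma_j}{1-\lambda/\sigma_j}\prod_{j>r}\frac{1+\sigma_j/\lambda}{1-\sigma_j/\lambda}=\sum_{k\in\mathbb Z}c_k\lambda^k,
$$

with $c_k\ge0$ and $c_0\ge1$. Consequently

$$
1\le K=\sum_kc_kc_{-k}\le J(\rho)=\sum_kc_k^2\rho^{2k}\le\beta(\rho)^2.\tag{23}
$$

If $\sigma_{r+1}=0$, then $K=1$ and $J(\rho)\to1$ as $\rho\to0$. Otherwise all the $c_k$ are positive. The sequence $1,2x,2x^2,\dots$ is log-concave for $x>0$, and convolution preserves log-concavity of summable sequences without internal zeros [15]. Hence the piecewise linear interpolant $\varphi$ of $\log c_k$ is concave.

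Since $c_kc_{-k}\to0$, there is a real $\tau>0$ with $\varphi(\tau)+\varphi(-\tau)=2\varphi(0)-1$. Choose $\rho$ so that

$$
\psi(x)=\varphi(x)-\varphi(0)+x\log\rho
$$

satisfies $\psi(\pm\tau)=-\frac12$. Concavity, which also implies $\psi(x)\le-\psi(-x)$, gives

$$
|\psi(x)|\le\frac{|x|}{2\tau}\quad(|x|\le\tau),\qquad\psi(x)\le-\frac{|x|}{2\tau}\quad(|x|\ge\tau).\tag{24}
$$

In particular, the Laurent series converges near $|\lambda|=\rho$, so $\rho$ lies in the gap.

Let $T$ and $T'$ be the sums of $e^{-|k|/\tau}$ over $|k|\le\tau$ and $|k|>\tau$, respectively. Summing the geometric series gives $T'\le\frac2e(T+T')$. By (24), $K\ge c_0^2T$ and $J\le c_0^2(e^2T+T')$. Therefore

$$
J(\rho)\le\Big(e^2+\frac2{e-2}\Big)K<10.2\,K.
$$

Inserting this in (22) proves the following.

**Theorem 2.** *If $A(m),B(m),C(m)$ are analytic at $0$, $A(0)$ is Hurwitz and $\sigma_r>\sigma_{r+1}$, then*

$$
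\|\dot G_r\|_\infty\le600\,K\,\|\dot G\|_N.
$$

If the family has $n$ states, $\dot G$ has degree at most $2n$. Hence we also have $\|\dot G_r\|_\infty\le1200\,nK\|\dot G\|_\infty$.

The same $\rho$ is a good choice in Theorem 1. Indeed, (24) gives $\beta=O(c_0(1+\tau))$ and $1+\tau=O(T)$, so $\beta^2=O((1+\tau)K)$. If $\rho_1<\rho_2$ trisect the gap on a logarithmic scale, then

$$
e^{-1}\le e^{\varphi(\tau)+\varphi(-\tau)}\le\beta(\rho_1)\beta(\rho_2)(\rho_1/\rho_2)^\tau.
$$

For a fixed ratio $\sigma_r/\sigma_{r+1}$ one has $\log\beta(\rho_i)=O(n)$, and so $\tau=O(n)$. With a constant depending only on this ratio,

$$
K\le\beta^2=O(nK).\tag{25}
$$

## IV. APPLICATION: A SYSTEM OF LAGS AND OSCILLATORS

We now show that the factor $K$ is needed. Fix $\sigma_1\ge\dots\ge\sigma_n>0$ with $\sigma_r>\sigma_{r+1}$. For real $m$, consider the scalar system

$$
G(s)=\sum_{j=0}^n\frac{2\ell_j\operatorname{Re}p_j}{s+p_j},\tag{26}
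$$

with the following modes, where $\varepsilon\to0$ and $\alpha_j=\alpha_j(\varepsilon)\to\sigma_j$.

| Modes | $\ell_j$ | $p_j$ |
|---|---|---|
| fast lags, $j>r$ | $\alpha_j$ | $\varepsilon^{-j}$ |
| uncertain mode, $j=0$ | $im$ | $1-i$ |
| lightly damped oscillators, $1\le j\le r$ | $-\alpha_j$ | $\varepsilon^j-i$ |

The derivative $\dot G$ is an atom, so $\|\dot G\|_N=1$ and $\|\dot G\|_\infty=2$. We evaluate (21) at $\omega=1$.

Put $z_j=p_j+i$, and let $g_j=2\ell_j\operatorname{Re}p_j/z_j$ be the value of the $j$th term of (26) at $s=i$. Realize $h$ and $h^*$ diagonally, with $C=\tilde C=(1,\dots,1)$, and pair the two coordinates of each mode in (8). The blocks are

$$
\mathbf C_j=I_2,\qquad\mathbf B_j=\begin{pmatrix}0&g_j\\\bar g_j&0\end{pmatrix},\qquad
\mathbf W_{jk}=\begin{pmatrix}0&P_{jk}\\\bar P_{jk}&0\end{pmatrix},\qquad P_{jk}=\frac{g_jz_j}{z_j+\bar z_k}.
$$

Order the modes by decreasing $|z_j|$, so that the three groups appear as in the table. If $j$ precedes $k$, then $z_k/z_j\to0$. It follows that $\mathbf W_{jk}-\mathbf B_j\mathbf C_k\to0$ and $\mathbf W_{kj}\to0$, while $P_{jj}=\ell_j$. The limit is thus the realization of a series connection of the individual modes. All entries are affine in $m$, so $\Theta$ and $\dot\Theta$ both converge uniformly on the circle.

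The eigenvalues of $\mathbf W$ converge as well. Hence the nonzero singular values $\sigma^\varepsilon(\alpha)$ at $m=0$ tend to $\sigma$. If the $\sigma_j$ are distinct, they can be matched exactly. In that case $\sigma^\varepsilon(\alpha)\to\alpha$ uniformly on a small cube around $\sigma$. Brouwer's theorem, applied to $\alpha\mapsto\sigma+\alpha-\sigma^\varepsilon(\alpha)$, gives $\alpha(\varepsilon)\to\sigma$ with $\sigma^\varepsilon(\alpha(\varepsilon))=\sigma$.

Let

$$
X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Y=\begin{pmatrix}0&i\\-i&0\end{pmatrix},\qquad
a^X=a\,\frac{I+X}2+a^{-1}\frac{I-X}2.
$$

In the limit, a mode $j\ge1$ contributes the factor $(\lambda+\ell_jX)(\lambda-\ell_jX)^{-1}$. The uncertain mode contributes $I+m(xX+yY)/\lambda+O(m^2)$, where $x+iy=\dot G(i)$. Therefore

$$
\Theta\to b_-^X\,b_+^{-X},\qquad\dot\Theta\to\lambda^{-1}b_-^X(xX+yY)\,b_+^{-X}.
$$

The factors also converge. By (12) and Montel's theorem, they and their inverses have convergent subsequences near the closed disc and its closed exterior, respectively. Any limit is a factorization of the limit of $\Theta$ with $\Theta_-(\infty)=I$, and such a factorization is unique by Liouville's theorem. Since $b_-^X$ and $b_+^{-X}$ commute, we get $\Theta_+\to b_+^{-X}$ and $\Theta_-\to b_-^X$.

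Using $XY=-YX$, the matrix in (21) tends to

$$
\lambda^{-1}b^X(xX+yY)b^{-X}=\lambda^{-1}\big(xX+y\,b^{2X}Y\big).
$$

Because $b(-\lambda)=1/b(\lambda)$, both $b^2$ and $b^{-2}$ have mean $K$ on the circle. We arrive at

$$
\dot G_r(i)\longrightarrow-i\,(K-1)\operatorname{Im}\dot G(i).\tag{27}
$$

For the data in the table, $\dot G(i)=2i$, and the modulus of this limit is $2(K-1)$. This is at least $K$ when $K\ge2$. If $K<2$, we take instead $\ell_0=0$ and $\ell_1=-\alpha_1+m$. The limiting integrand in (21) is then analytic in the disc, and $\dot G_r(i)\to2>K$.

To obtain a real system, take $\ell_0=m$ and $p_0=1$, so that $\dot G(i)=1-i$. Add the conjugate oscillators, with $\ell=-\alpha_j$ and $p=\varepsilon^j+i$ for $1\le j\le r$. For a new mode, $\operatorname{Re}p\to0$, while $z=\varepsilon^j+2i$ and $z+\bar z_k$ stay away from zero for every old mode $k$. Its block of $\mathbf B$ and its couplings from the old modes therefore tend to zero. The remaining entries converge, and the block of $\mathbf W$ among the new modes becomes block triangular with diagonal blocks $-\sigma_jX$.

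The new states are thus uncontrollable in the limit of (8). They double the singular values $\sigma_1,\dots,\sigma_r$, but leave the limits of $\Theta$, $\dot\Theta$ and $\Theta_\pm$ as above. Hence (27) holds for $G_{2r}$. We have proved the following.

**Theorem 3.** *Let $\sigma_1\ge\dots\ge\sigma_n>0$ with $\sigma_r>\sigma_{r+1}$, let $K$ be given by (1), and let $\eta>0$. There are stable scalar families $G(0)+m\dot G$, with $\dot G$ of first order, $\|\dot G\|_N=1$ and $\|\dot G\|_\infty=2$, of each of the following kinds.*

1. *The coefficients are complex and $\|\dot G_r\|_\infty>K-\eta$. The nonzero singular values of $G(0)$ equal the $\sigma_j$ if these are distinct, and are within $\eta$ of them otherwise.*
2. *The coefficients are real and $\|\dot G_{2r}\|_\infty>K-1-\eta$. The nonzero singular values of $G(0)$ are within $\eta$ of $\sigma_1,\sigma_1,\dots,\sigma_r,\sigma_r,\sigma_{r+1},\dots,\sigma_n$.*

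The vanishing of the uncertain mode at $m=0$ is inessential. Expanding around a small $m_0\ne0$ gives a minimal system with one more, arbitrarily small, singular value, and the strict inequalities persist by continuity.

By Cauchy's estimate, for the families in part 1 (where $\mu=1$) and $\eta<K$, the first bound in (19) cannot hold on a disc of radius greater than $2\rho/(K-\eta)$. In view of (25), and for that choice of $\rho$, the radius (16) is optimal for this bound up to a factor $O(n)$ at a fixed relative gap.

We finish by evaluating $K$. For $r=1$, the expansion $\big(\frac{1+z}{1-z}\big)^2=1+4\sum_{k\ge1}kz^k$ gives

$$
K=1+16\prod_{j\ge2}\Big(\frac{\sigma_1+\sigma_j}{\sigma_1-\sigma_j}\Big)^2\,\sum_{j\ge2}\frac{\sigma_1\sigma_j}{\sigma_1^2-\sigma_j^2}.
$$

*A small gap.* For $\sigma=(1,q)$, one has $K=1+16q(1+q)/(1-q)^3$. The worst case is cubic in the inverse gap. By part 2, cubic growth also occurs for real systems with three states reduced to two.

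*A fixed gap.* If $\sigma_1=1$ is followed by $\nu$ values equal to $\frac12$, then $K=1+\frac{32}3\nu\,9^\nu$. So no function of the relative gap bounds the sensitivity, even for real scalar systems reduced to two states. For the list $(1,1,\frac12,\dots,\frac12)$ that these real systems approach, the residue at $\lambda=1$ gives $K=O(\nu^39^\nu)$. Their exponential rate $9^\nu$ is therefore exact.

*Algebraic decay.* Let $\sigma_j=j^{-2}$ and $n\to\infty$. Then $b(z^{-2})\to\sinh\pi z/\sin\pi z$, and the residue theorem gives

$$
K\to1+2\sum_{j=1}^r\Big(\frac{\sinh2\pi j}{\pi j}-\frac{\sinh^2\pi j}{\pi^2j^2}\Big).
$$

This is asymptotic to $e^{2\pi r}/(\pi r)$, and is already about $6\cdot10^9$ for $r=4$. The inverse relative gap is only about $r/2$.

*Geometric decay.* If $\sigma_{j+1}\le e^{-\delta}\sigma_j$ for all $j$, take $\rho=e^{-\delta/2}\sigma_r$. By (23) and the convexity of $\log\coth$,

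$$
\log K\le\log\beta^2\le4\sum_{k\ge0}\log\coth\frac{(k+\frac12)\delta}2\le\frac4\delta\int_0^\infty\log\coth\frac x2\,dx=\frac{\pi^2}\delta.
$$

In this case the sensitivity is bounded independently of $n$ and $r$.

## V. CONCLUSIONS

For prescribed distinct Hankel singular values, the worst-case condition number of balanced truncation, from the nuclear norm to $\mathcal H_\infty$ and over complex systems, lies between $K$ and $600K$. It depends on the whole list of singular values, whereas the classical error bound involves only the discarded ones. The same Blaschke product gives a disc of convergence for the parameter expansion.

Estimate (20) combines the error from discarding states with the error from discarding powers of $m$, which is the combination sought in [4]. It concerns the Taylor polynomial of the reduced *transfer function*. Given Taylor coefficients $A_k,B_k,C_k$ of a reduced realization, such as those computed in [4], this polynomial is realized by

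$$
\frac{dx_k}{dt}=\sum_{j=0}^kA_{k-j}x_j+B_ku\quad(0\le k\le d),\qquad y=\sum_{j+k\le d}m^{j+k}C_jx_k.
$$

This model has $(d+1)r$ states and is stable for every $m$. The $r$-state model of [4], which truncates the matrices themselves, has the same Taylor coefficients through degree $d$, but we have not bounded its remainder.

Our lower bounds describe a worst case, approached by systems with widely separated time scales, and a particular system may be much better conditioned. For real systems the upper bounds remain valid and both cubic and exponential growth occur, but we have not determined the sharp constant for every list of singular values. We also do not know whether $\beta^2$ can be replaced by a constant multiple of $K$ in (16).
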